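\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\widehat{\mathbb Z}}
\newcommand{\word}[1]{\mathbf{#1}}

\title{Global signature expansions for hedging with frictions:\\ existence, rigidity and a lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abi Jaber, Hainaut and Motte express optimal hedges under market impact through a Riccati system on the extended tensor algebra, assuming that it has a solution whose signature series converges globally. We construct such solutions for every signature payoff. They can be made to quote any price, while meeting every hypothesis of the verification theorem other than its square-integrability condition. We then consider solutions that depend on finitely many signature coordinates, as any limit of the truncated scheme does. Suppose that the permanent impact $\nu$ is positive, and that the payoff has level $M\ge3$ and lies outside one hyperplane, or is a European or Asian polynomial of degree at least three. Then a globally convergent solution of this kind exists if and only if the drift vanishes and $\nu^2=2\eta\lambda\sigma^2$, where $\eta$ is the temporary impact, $\lambda$ the risk aversion and $\sigma$ the volatility. The proof rests on a Liouville theorem for degenerate Hamilton--Jacobi--Bellman equations in the complex domain, which needs no Cole--Hopf transform. For these European and Asian payoffs and $0<\nu^2<2\eta\lambda\sigma^2$, we deduce that the best level-$N$ signature approximation of the value function, in a Gaussian $L^2$ norm and uniformly in time, has error at least $e^{-C\sqrt N}$ for infinitely many $N$.
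\end{abstract}

\noindent\textsc{Keywords:} path-signatures, permanent market impact, infinite-dimensional Riccati equations, Liouville theorem, Gevrey classes.

\section{Introduction}

A large trader who hedges an option moves the price on which the option is written. The resulting control problem is explicitly solvable in two well-known situations. \citet{almgren2016} allow for permanent impact and solve the case of constant Gamma. \citet{bank2017} allow for general payoffs and keep only temporary impact. Both problems are linear-quadratic.

\citet{AHM} propose a way out of the linear-quadratic class. For payoffs that are linear in the signature of the impacted price, they look for the value as an infinite linear combination of signature elements. The coefficients should solve a Riccati system on the extended tensor algebra. Their verification theorem assumes that a solution exists and that its series converges along every admissible strategy. They check this in the two situations above, for signature payoffs, and leave existence, uniqueness and convergence open in general. The December 2026 version of their paper suggests that local, and potentially global, existence results may be within reach.

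The closest results are those of \citet{AASa,AASb}, which extend Markovian results of \citet{CST}. They concern the log-Laplace transform of the Brownian signature and the control problems that reduce to it. There the Riccati equation is the Cole--Hopf transform of a linear equation. These authors construct locally convergent solutions, and they show by a counterexample that complex zeros of the Laplace transform can prevent global convergence \citep[Section 4.4]{AASa}. On this basis, \citet{AASb} point out that global convergence cannot be expected in general. Their argument does not apply to the hedging problem, where the inventory is a second state variable that carries no noise and the Cole--Hopf transform does not linearize the equation.

We address the global question for the hedging problem itself. The key fact is that the nonlinearity of the Riccati system involves only the derivative in the direction in which trading moves the state. This has two opposite consequences. On the full tensor algebra, there is enough room to cancel the error of an approximate solution by a correction that the nonlinearity does not see. With finitely many coordinates there is no such room: the quadratic term dominates wherever a holomorphic solution is large, and this forces the solution to be polynomial in the trading direction. Our contributions are the following.

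\begin{itemize}
\item \textbf{Globally convergent solutions always exist.} Theorem~\ref{thm:existence} constructs them for every signature payoff and every horizon. The price they quote can be chosen freely, and their feedback can be chosen admissible and equal to zero until just before maturity. Existence and convergence therefore carry no information about the optimal hedge without the square-integrability condition of the verification theorem.

\item \textbf{Finitely generated solutions diverge, except at one critical point.} Let $\nu>0$. Take a payoff of level $M\ge3$ with a nonzero coefficient on the $M$-th power of the price, or an Asian polynomial of degree at least three. Theorem~\ref{thm:rigidity} shows that a globally convergent solution depending on finitely many signature coordinates exists if and only if the drift is zero and $\nu^2=2\eta\lambda\sigma^2$. This holds however short the maturity is. It covers any solution obtained as a limit of the truncated scheme, or by expanding a function of the state variables.

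\item \textbf{A Liouville theorem without Cole--Hopf transform.} Theorem~\ref{thm:liouville} concerns equations $\partial_tV+\frac12(\partial_zV)^2=\mathcal LV+F$, where $\mathcal L$ is linear of order at most two and the data are polynomial. A solution that is holomorphic in space and entire in $z$ at each real time is a polynomial in $z$. We assume no ellipticity, no growth bound and no uniformity in time.

\item \textbf{A lower bound for any choice of coefficients.} For European and Asian polynomials of degree at least three and $0<\nu^2<2\eta\lambda\sigma^2$, Theorem~\ref{thm:lower} bounds the error of the best level-$N$ approximation of the true value function from below by $e^{-C\sqrt N}$, along a subsequence. The error is measured in a Gaussian $L^2$ norm, uniformly in time. Unlike the worst-case bounds over smoothness classes of \citet{horvath2026}, this bound concerns a single fixed functional.
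\end{itemize}

Several classical ideas enter the proofs. The existence proof combines Borel's lemma in Gevrey classes with a path-dependent version of the series of \citet{tychonoff1935}. That series was already used to observe non-uniqueness for the linear equation in \citet[Remark 2.1]{AASa}, where Lyndon coordinates also appear. The Liouville theorem is in the spirit of the lemma of \citet{clunie1962} and uses the growth argument of \citet{borel1897}. The new difficulty is that time is real, so that no Cauchy estimate controls $\partial_tV$. For singularities of the complex Burgers equation studied through the Cole--Hopf transform, see \citet{polacik2008}.

Section~\ref{sec:model} presents the model and the basic obstruction in the Markovian case. Section~\ref{sec:sig} collects what we need on signatures. Section~\ref{sec:existence} constructs convergent solutions, Section~\ref{sec:rigidity} treats finitely generated ones, and Section~\ref{sec:lower} gives the lower bound. The longer proofs are in Section~\ref{sec:proofs}.

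\section{Bachelier model with market impact}\label{sec:model}

\subsection{The Abi Jaber, Hainaut and Motte setup}

Throughout, $T,\sigma,\eta,\lambda>0$, $\nu\ge0$ and $\mu\in\R$, and $\tau:=T-t$ is the time to maturity. Given a Brownian motion $W$ and a trading speed $\theta$, the unaffected price, the inventory and the impacted price are
\[
S_t=S_0+\mu t+\sigma W_t,\qquad X^\theta_t=X_0+\int_0^t\theta_r\,dr,\qquad P^\theta_t=S_t+\nu(X^\theta_t-X_0).
\]
The admissible set $\A$ consists of the progressively measurable $\theta$ with $\E\int_0^T|\theta_t|^pdt<\infty$. The exponent $p\in[2,\infty)$ is fixed in \citet{AHM} in terms of the payoff.

Let $\Delta_t^\theta$ be the frictionless delta of the option, evaluated along $P^\theta$. As shown in \citet[Section 5]{AHM}, maximizing the mean-quadratic variation criterion amounts to minimizing the cost
\begin{equation}\label{eq:cost}
\E\int_0^TL(\theta_t,X^\theta_t-\Delta^\theta_t)\,dt,\qquad
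L(\theta,Y):=\eta\Big(\theta-\frac{\nu Y}{2\eta}\Big)^2+\delta Y^2-\mu Y,
\end{equation}
where
\[
\delta:=\frac{\lambda\sigma^2}{2}-\frac{\nu^2}{4\eta}.
\]
The indifference price is the Bachelier price plus the minimal cost. The Hamiltonian is
\begin{equation}\label{eq:N}
\mathcal N(Y,v):=\min_{\theta\in\R}\{L(\theta,Y)+\theta v\}=\delta Y^2-\mu Y+\frac{\nu}{2\eta}Yv-\frac1{4\eta}v^2 .
\end{equation}

\subsection{The obstruction for Markovian polynomial payoffs}

Consider a European polynomial payoff of degree $d+1\ge3$, and assume $\nu>0$ and $\delta\ne0$. Write $P$ for the price and $x$ for the inventory. With $Y=x-\Delta(t,P)$ and $D=\nu\partial_P+\partial_x$, the Hamilton--Jacobi--Bellman (HJB) equation reads
\[
\partial_\tau V=\mu\,\partial_PV+\tfrac{\sigma^2}2\partial_P^2V+\mathcal N(Y,DV),\qquad V|_{\tau=0}=0.
\]
Trading moves $(P,x)$ along lines of direction $(\nu,1)$, on which $Y$ has degree $d$. Suppose that $V$ is a polynomial of degree $n$ on these lines. Then $n\le d+1$, since otherwise nothing cancels the leading term of $(DV)^2$. But $\partial_\tau V|_{\tau=0}=\delta Y^2-\mu Y$ has degree $2d>d+1$. So the expansion of $V$ cannot terminate in the trading direction. Our main task will be to show that a globally convergent expansion must terminate in that direction.

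\section{Reminder on signatures}\label{sec:sig}

\subsection{Tensor algebra}

Let $\Z^\theta$ be the Stratonovich signature of $(t,P^\theta_t,X^\theta_t)$. Its three coordinates correspond to the letters $\word1,\word2,\word3$. We write $T(\R^3)$ for the finite linear combinations of words, $T^N(\R^3)$ for those of level (word length) at most $N$, and $T((\R^3))$ for the formal series. The spaces over $\R^2$ are the subspaces that use only $\word1$ and $\word2$.

\emph{Products and powers of tensors are always shuffle products}, and concatenation is written $\otimes$. Scalars are identified with multiples of the empty word $\varnothing$. The map $\ell\mapsto\langle\ell,\Z^\theta_t\rangle$ is multiplicative on $T(\R^3)$.

Let $D_i\ell=\ell|_{\word i}$ be the operator that deletes the last letter of a word if this letter is $\word i$, and sends the word to zero otherwise. Each $D_i$ is a derivation for the shuffle product. We set
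\[
D:=\nu D_2+D_3,\qquad \mathcal G:=D_1+\mu D_2+\tfrac{\sigma^2}2D_2^2 .
\]
For $\ell\in T(\R^3)$, It\^o's formula reads
\begin{equation}\label{eq:ito}
d\langle\ell,\Z^\theta_t\rangle=\langle\mathcal G\ell+\theta_tD\ell,\Z^\theta_t\rangle\,dt+\sigma\langle D_2\ell,\Z^\theta_t\rangle\,dW_t .
\end{equation}

\subsection{Signature coordinates}

For $K\ge1$, let $\mathcal P_K$ be the shuffle algebra generated by the words of length at most $K$. By the theorem of \citet{radford1979}, the shuffle algebra is freely generated by the Lyndon words. Hence $\mathcal P_K=\R[u_0,\dots,u_q]$, where $u_0=\word1,u_1,\dots,u_q$ are the Lyndon words of length at most $K$. We write $|u_i|$ for the length of $u_i$, and $|\alpha|:=\sum_i\alpha_i|u_i|$ for the level of the monomial $u^\alpha$. The $D_i$ preserve $\mathcal P_K$, so they act as polynomial vector fields in $u$.

The field $D$ can be straightened. Put $z:=\word3$, so that $Dz=1$, and replace every other generator $u_i$ by
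\[
\sum_{k\ge0}\frac{(-z)^k}{k!}D^ku_i .
\]
This finite sum has level $|u_i|$ and is annihilated by $D$. It differs from $u_i$ by a polynomial in $z$ and in shorter Lyndon words. We obtain a polynomial change of coordinates $u\leftrightarrow(z,y)$, with polynomial inverse, in which
\begin{equation}\label{eq:straight}
D=\partial_z,\qquad\text{and $u_0$ is one of the $q$ coordinates $y$.}
\end{equation}

\begin{defn}
Let $\widehat{\mathcal P}_K=\R[[u]]$ be the set of series in $T((\R^3))$ all of whose homogeneous components lie in $\mathcal P_K$. A family $(\psi_t)$ is \emph{finitely generated} if there is a $K$ such that $\psi_t\in\widehat{\mathcal P}_K$ for all $t$.
\end{defn}

A finitely generated series usually contains words of every length. It is a formal power series in finitely many signature coordinates.

\subsection{Convergence of infinite linear combinations}

For $\ell\in T((\R^3))$ with homogeneous components $\ell^{(n)}$, set
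\[
\|\ell\|^\theta_r:=\sum_{n\ge0}\big|\langle\ell^{(n)},\Z^\theta_r\rangle\big| .
\]
\citet{AHM} use the class $\mathcal I'(\Z^\theta)$ of \citet{AGH}. It consists of the families $(\psi_t)$ with $C^1$ coefficients such that these seminorms are finite for $\psi_t$, $\dot\psi_t$ and the shifts that occur in It\^o's formula, and such that the integrals in that formula converge. We need only two immediate consequences of the definition. Membership implies
\begin{equation}\label{eq:weak}
\|\psi_t\|^\theta_t<\infty\quad\text{a.s., for every }t\le T.
\end{equation}
Conversely, a family with $C^1$ coefficients belongs to $\mathcal I'(\Z^\theta)$ if
\begin{equation}\label{eq:strong}
\sup_{t,r\le T}\Big(\|\psi_t\|^\theta_r+\|\dot\psi_t\|^\theta_r+\sum_i\|D_i\psi_t\|^\theta_r+\sum_{i,j}\|D_iD_j\psi_t\|^\theta_r\Big)<\infty\quad\text{a.s.}
\end{equation}

For finitely generated series, almost sure convergence on real paths implies holomorphy on a large complex domain.

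\begin{lem}\label{lem:transfer}
For each $K$ there is $c_K>0$ with the following property. Let $\ell\in\widehat{\mathcal P}_K$ and $t\in(0,T]$. Assume that $\sup_n|\langle\ell^{(n)},\Z^\theta_t\rangle|<\infty$ a.s.\ for every deterministic piecewise constant $\theta$. Then $\sum_n\ell^{(n)}(u)$ converges locally uniformly on $\{u\in\CC^{q+1}:|u_0|<c_Kt\}$.
\end{lem}

\begin{proof}
See Section~\ref{pf:transfer}.
\end{proof}

\section{Existence of globally convergent solutions}\label{sec:existence}

\subsection{The Riccati system and the verification theorem}

Fix a payoff $\langle\xi,\Z^\theta_T\rangle$ with $\xi\in T^M(\R^2)$ and $M\ge1$. Then $X^\theta_t-\Delta^\theta_t=\langle Y_t,\Z^\theta_t\rangle$, where
\[
Y_t:=\word3+X_0-D_2\exp\!\big(\tau(D_1+\tfrac{\sigma^2}2D_2^2)\big)\xi
\]
is a polynomial in $\tau$ with coefficients in $T^M(\R^3)$. Reading the right-hand side of \eqref{eq:N} in the shuffle algebra, the Riccati system of \citet{AHM} becomes
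\begin{equation}\label{eq:riccati}
\partial_\tau\psi=\mathcal G\psi+\mathcal N(Y,D\psi),\qquad\psi_T=0 .
\end{equation}
A solution is a family in $T((\R^3))$ with $C^1$ coefficients that satisfies \eqref{eq:riccati} word by word. Their verification theorem (Theorem 5.3 of the December 2026 version) has four hypotheses:
\begin{itemize}
\item[(H1)] $\psi$ solves \eqref{eq:riccati} on $[0,T]$;
\item[(H2)] $\psi\in\mathcal I'(\Z^\theta)$ for every $\theta\in\A$;
\item[(H3)] some $\theta^*\in\A$ satisfies $\theta^*_t=\frac1{2\eta}\langle\nu Y_t-D\psi_t,\Z^{\theta^*}_t\rangle$;
\item[(H4)] $\E\int_0^T\langle D_2\psi_t,\Z^\theta_t\rangle^2dt<\infty$ for every $\theta\in\A$.
\end{itemize}
It concludes that $\theta^*$ is optimal and that the minimal cost is $\psi_0^\varnothing$.

The derivative of each coefficient of a solution is a polynomial in $\tau$ and in finitely many coefficients. So all coefficients are smooth. Their Taylor series at maturity is the same for every solution. It is the unique formal solution $\widehat\psi=\sum_{k\ge1}\tau^k\phi_k$, given by $\phi_0=0$ and
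\begin{equation}\label{eq:formal}
(k+1)\phi_{k+1}=\mathcal G\phi_k+[\tau^k]\,\mathcal N(Y,D\widehat\psi),
\end{equation}
where $[\tau^k]$ extracts the coefficient of $\tau^k$. Each $\phi_k$ lies in $\mathcal P_M$. In the rest of this section we take $K=M$ and write $|\ell|_R:=\sum_\alpha|\ell_\alpha|R^{|\alpha|}$ for $\ell=\sum_\alpha\ell_\alpha u^\alpha$.

\begin{lem}\label{lem:gevrey}
Let $\beta:=M/(M+1)$. There is a constant $C$ such that $|\phi_n|_R\le C^nn^{\beta n}$ whenever $1\le R\le n^{1/(2M+2)}$.
\end{lem}

\begin{proof}
The norm $|\cdot|_R$ is submultiplicative and increases with $R$. If $\ell$ has level at most $m$, then $|D_i\ell|_R\le CmR^{-1}|\ell|_R$. By induction, $\phi_k$ has level at most $2Mk$.

Fix $n$ and take $R=n^{1/(2M+2)}$, so that $R^{2M}=nR^{-2}=n^\beta$. Set $b_0=1$ and $b_k=k|\phi_k|_R$ for $k\ge1$. For $k\le n$ we have $|D_i\phi_k|_R\le Cb_k$ and $|D_2^2\phi_k|_R\le Cn^\beta b_k$. The coefficients of $Y$ have norm at most $CR^M$. Thus \eqref{eq:formal} gives, with $C\ge1$ independent of $n$,
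\[
b_{k+1}\le Cn^\beta\sum_{i+j\le k}b_ib_j,\qquad k<n.
\]
Hence $b_k\le c_k(Cn^\beta)^k$, where $c_0=1$ and $c_{k+1}=\sum_{i+j\le k}c_ic_j$. The generating function of $(c_k)$ solves $c(x)=1+xc(x)^2/(1-x)$. It is therefore analytic at $0$, and $c_k$ grows at most geometrically.
\end{proof}

\subsection{Solutions with an arbitrary price}

\begin{thm}\label{thm:existence}
Let $\xi\in T(\R^2)$, $c\in\R$ and $0<\varepsilon<T$. There is a family $\psi$ satisfying (H1), (H2) and (H3) such that $\psi_0^\varnothing=c$ and $\theta^*=0$ on $[0,T-\varepsilon]$.
\end{thm}

\begin{proof}
Since $\beta<1$, we can choose $\beta'\in(\beta,1)$ and $\gamma_0>1$ with $\gamma:=\beta'+\gamma_0<2$. Let $\mathcal O^\gamma$ be the set of smooth functions $f(\tau,u)$ on $[0,T]\times\CC^{q+1}$ that are entire in $u$, real for real $u$, and satisfy
\[
\sup_{\tau\le T,\ |u|\le R}|\partial_\tau^nf|\le C_R^{\,n+1}(n!)^\gamma\qquad\text{for all $n$ and $R$.}
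\]
We identify $f$ with its Taylor series $\sum_\alpha f_\alpha(\tau)u^\alpha\in\widehat{\mathcal P}_M$. By Cauchy's estimates, after enlarging $C_R$,
\begin{equation}\label{eq:coeff}
\sum_\alpha R^{|\alpha|}\sup_\tau|\partial_\tau^nf_\alpha|\le C_R^{\,n+1}(n!)^\gamma .
\end{equation}
The class $\mathcal O^\gamma$ is stable under the $D_i$ and under the antiderivative $\mathcal Jf:=\int_0^zf\,dz$, taken in the coordinates \eqref{eq:straight}.

We use the following standard facts on Gevrey classes \citep{rodino1993}. They are stable under products, differentiation and composition with $\exp$. The function $\exp(-\tau^{-b})$ has order $1+1/b$. There is a function $\chi$ of order $\gamma_0$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. We call $f$ \emph{flat} if all its $\tau$-derivatives, including $f$ itself, vanish at $\tau=0$.

\medskip\noindent\emph{Step 1: summing the formal solution.} Let $L_k:=k^{\beta'}/\varepsilon$ and
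\[
\varphi^0:=\sum_{k\ge1}\chi(L_k\tau)\,\tau^k\phi_k+\big(1-\chi(\tau/\varepsilon)\big)\,(c+\nu\mathcal JY).
\]
Leibniz's rule, together with $k!/(k-i)!\le2^ki!$ and $k^n\le e^kn!$, gives
\[
\big|\partial_\tau^n\big(\chi(L_k\tau)\tau^k\big)\big|\le2^kC^{n+1}(n!)^{\gamma_0}L_k^{\,n-k}\le \tilde C^{\,n+k}(n!)^\gamma k^{-\beta'k}.
\]
By Lemma~\ref{lem:gevrey}, $\sum_k\tilde C^kk^{-\beta'k}|\phi_k|_R<\infty$ for every $R\ge1$. So $\varphi^0\in\mathcal O^\gamma$, and its Taylor series at $\tau=0$ is $\widehat\psi$. For $\tau\ge\varepsilon$ it equals $c+\nu\mathcal JY$.

\medskip\noindent\emph{Step 2: taming the feedback.} Let $b:=1/(\gamma-1)$, and choose an integer $m$ with $2m>bp$. Define
\[
g:=\frac{\nu Y-D\varphi^0}{2\eta},\qquad
\vartheta:=g\exp\!\big(-\exp(g^{2m}-\tau^{-b})\big),\qquad
\varphi:=\varphi^0+2\eta\,\mathcal J(g-\vartheta).
\]
These functions lie in $\mathcal O^\gamma$, and $\nu Y-D\varphi=2\eta\vartheta$. Since $g-\vartheta$ is flat, $\varphi$ still has Taylor series $\widehat\psi$. For $\tau\ge\varepsilon$ we have $g=\vartheta=0$ and $\varphi^\varnothing=c$. Distinguishing whether or not $g^{2m}\le2\tau^{-b}$, we find
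\begin{equation}\label{eq:tame}
|\vartheta(\tau,u)|\le C\big(1+\tau^{-b/(2m)}\big),\qquad u\in\R^{q+1}.
\end{equation}
The right-hand side belongs to $L^p(0,T)$.

\medskip\noindent\emph{Step 3: cancelling the residual.} The residual
\[
f:=\partial_\tau\varphi-\mathcal G\varphi-\mathcal N(Y,D\varphi)
\]
belongs to $\mathcal O^\gamma$ and is flat. Let $\word s:=\word2-\nu\word3$, so that $\langle\word s,\Z^\theta_r\rangle=\bar S_r:=S_r-S_0$. For every series $\ell$,
\begin{equation}\label{eq:s}
D_1(\ell\otimes\word s)=0,\qquad D(\ell\otimes\word s)=0,\qquad D_2(\ell\otimes\word s)=\ell .
\end{equation}
Define $w_1=0$, $\frac{\sigma^2}2w_2=f$, and $\frac{\sigma^2}2w_{j+2}=\partial_\tau w_j-\mu w_{j+1}$ for $j\ge1$. Set
\[
w:=\sum_{j\ge2}w_j\otimes\word s^{\otimes j},\qquad\psi:=\varphi+w .
\]
Each word receives finitely many contributions. By \eqref{eq:s}, $Dw=0$ and $(\mathcal G-\partial_\tau)w=f$. Since $f$ is flat, $w$ vanishes at $\tau=0$. Hence $\psi$ satisfies (H1). Moreover $\psi^\varnothing_0=c$ and $\nu Y-D\psi=2\eta\vartheta$.

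\medskip\noindent\emph{Step 4: convergence.} Both $w_j$ and $\partial_\tau w_j$ are linear combinations of the $\partial_\tau^nf$ with $n\le j/2$, with coefficients whose absolute values sum to at most $C^j$. As $\lfloor j/2\rfloor!\le(j!)^{1/2}$, \eqref{eq:coeff} yields
\begin{equation}\label{eq:wj}
\sum_\alpha R^{|\alpha|}\,\bar w_{j,\alpha}\le C_R^{\,j}(j!)^{\gamma/2},\qquad
\bar w_{j,\alpha}:=\sup_\tau\big(|w_{j,\alpha}|+|\partial_\tau w_{j,\alpha}|\big).
\end{equation}
Fix $\theta\in\A$, and let $U_r:=\langle u,\Z^\theta_r\rangle\in\R^{q+1}$. Repeated integration by parts gives, for $j\ge1$,
\[
\langle u^\alpha\otimes\word s^{\otimes j},\Z^\theta_r\rangle
=\frac1{(j-1)!}\sum_{i=0}^{j-1}\binom{j-1}{i}\bar S_r^{\,j-1-i}\int_0^rU_v^\alpha(-\bar S_v)^i\circ dS_v .
\]
With $h:=u^\alpha(-\word s)^i$, the last integral equals
\[
\sigma\int_0^rh(U_v)\,dW_v+\int_0^r\big(\mu h+\tfrac{\sigma^2}2D_2h\big)(U_v)\,dv .
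\]
Let $\rho_k$ be the first time at which $|U|$ reaches $k$, capped at $T$. Before $\rho_k$, both $h(U)$ and $D_2h(U)$ are bounded by a constant to the power $|\alpha|+j$. Doob's inequality gives a constant $A_k$ such that
\[
\E\sup_{r\le\rho_k}\big|\langle u^\alpha\otimes\word s^{\otimes j},\Z^\theta_r\rangle\big|\le\frac{A_k^{|\alpha|+j}}{j!},\qquad j\ge0 .
\]
Combine this with \eqref{eq:wj} and $\gamma<2$, and note that almost surely $\rho_k=T$ for large $k$. We obtain, for $i=0,1,2$,
\[
\sum_{j\ge2}\sum_\alpha\bar w_{j,\alpha}\sup_{r\le T}\big|\langle u^\alpha\otimes\word s^{\otimes(j-i)},\Z^\theta_r\rangle\big|<\infty\quad\text{a.s.}
\]
The tensors $u^\alpha\otimes\word s^{\otimes j}$ are homogeneous. The first and second shifts of $w$ are multiples of $\sum_jw_j\otimes\word s^{\otimes(j-i)}$ with $i=1$ and $i=2$. So $w$ satisfies \eqref{eq:strong}. By \eqref{eq:coeff} and the continuity of $U$, so does $\varphi$. This proves (H2).

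\medskip\noindent\emph{Step 5: admissibility.} The feedback equation is $\theta^*_t=\vartheta(T-t,U_t)$. By \eqref{eq:ito}, it is a stochastic differential equation for $U$ with locally Lipschitz coefficients, so it has a strong solution up to an explosion time. Extend the control by zero after that time. By \eqref{eq:tame} the extended control is admissible. Its signature is then continuous on $[0,T]$, which rules out explosion. This proves (H3). Finally, $\theta^*_t=0$ when $\tau\ge\varepsilon$.
\end{proof}

\begin{rem}
By the verification theorem, (H4) fails for this solution whenever $c$ is not the minimal cost. So there is no signature payoff for which (H4) can be dropped, or for which \eqref{eq:riccati} has a unique solution satisfying (H2).
\end{rem}

\section{Rigidity of finitely generated solutions}\label{sec:rigidity}

The correction $w$ above is built from words of unbounded length. The control problem, in contrast, is Markovian in the generators of $\mathcal P_M$, and the natural candidates for a solution are finitely generated.

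\begin{example}
The following families take values in $\widehat{\mathcal P}_M$.
\begin{itemize}
\item Taylor expansions at the origin of smooth functions of these generators. This includes the power series ansatz for European payoffs in \citet[Section 2.2]{AHM}.
\item Solutions of \eqref{eq:riccati} truncated at level $N$, as in the numerical scheme of \citet{AHM}. Indeed, the truncated vector field preserves $\mathcal P_M\cap T^N(\R^3)$.
\item Coefficientwise limits of such truncated solutions as $N\to\infty$, because each level of $\mathcal P_M$ is a finite-dimensional space.
\end{itemize}
\end{example}

\subsection{General divergence theorem}

We consider two families of payoffs $\xi\in T(\R^2)$.
\begin{itemize}
\item[(P1)] Among the words of $\xi$ with the largest number of letters $\word2$, at least one ends with $\word{222}$.
\item[(P2)] $\xi=f(\word{21})$ for a polynomial $f$ of degree at least three.
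\end{itemize}
For $M\ge3$, (P1) holds for every $\xi\in T^M(\R^2)$ with a nonzero coefficient on $\word2^{\otimes M}$. It thus covers all of $T^M(\R^2)$ outside a hyperplane, and every European polynomial of degree at least three. Family (P2) consists of the Asian polynomials of degree at least three.

\begin{thm}\label{thm:rigidity}
Let $\nu>0$, and let $\xi$ satisfy (P1) or (P2). A finitely generated $\psi$ satisfying (H1) and (H2) exists if and only if
\begin{equation}\label{eq:critical}
\mu=0\qquad\text{and}\qquad\nu^2=2\eta\lambda\sigma^2 .
\end{equation}
More precisely, suppose that \eqref{eq:critical} fails, and let $\psi$ be a finitely generated solution of \eqref{eq:riccati} on $[t_0,T]$, where $0<t_0<T$. Then there are $t\in(t_0,T)$ and a deterministic piecewise constant $\theta$ such that
\[
\mathbb P\Big(\sup_n\big|\langle\psi^{(n)}_t,\Z^\theta_t\rangle\big|=\infty\Big)>0 .
\]
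\end{thm}

The proof has an analytic part and an algebraic part.

\begin{thm}[Liouville theorem]\label{thm:liouville}
Let $I\subset\R$ be a nondegenerate interval and $B\subset\CC^q$ an open polydisc centered at $0$. Let $\mathcal L$ be a linear differential operator of order at most two in $(z,y)\in\CC\times\CC^q$. Assume that its coefficients, and a function $F$, are polynomials in $(t,z,y)$ of degree at most $J$ in $z$.

For each $t\in I$, let $V(t,\cdot)$ be holomorphic on $\CC\times B$. Assume that its Taylor coefficients at the origin are $C^1$ in $t$ and satisfy, coefficient by coefficient,
\begin{equation}\label{eq:HJ}
\partial_tV+\tfrac12(\partial_zV)^2=\mathcal LV+F .
\end{equation}
Then, for every $t\in I$, $V(t,\cdot)$ is a polynomial in $z$ of degree at most $J+2$.
\end{thm}

\begin{proof}
See Section~\ref{pf:liouville}.
\end{proof}

\begin{lem}\label{lem:degree}
Let $\nu>0$ and $(\delta,\mu)\ne(0,0)$, and let $\xi$ satisfy (P1) or (P2). Then $D^n\widehat\psi\ne0$ for every $n$.
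\end{lem}

\begin{proof}
See Section~\ref{pf:degree}.
\end{proof}

\begin{prop}\label{prop:core}
Under the assumptions of Lemma~\ref{lem:degree}, let $K\ge M$, $t_0<T$, and let $B\subset\CC^q$ be an open polydisc centered at $0$. No $\widehat{\mathcal P}_K$-valued solution of \eqref{eq:riccati} on $[t_0,T]$ is, for every $t\in(t_0,T)$, the Taylor series of a holomorphic function of $(z,y)\in\CC\times B$.
\end{prop}

\begin{proof}
Let $\psi$ be such a solution. By \eqref{eq:straight}, $V=\psi/(2\eta)$ solves \eqref{eq:HJ} in the time variable $\tau$, with
\[
\mathcal L=\mathcal G+\frac\nu{2\eta}YD,\qquad F=\frac{\delta Y^2-\mu Y}{2\eta}.
\]
Theorem~\ref{thm:liouville} gives an $n$ such that $D^n\psi_t=0$ on $(t_0,T)$. Taking Taylor series at maturity yields $D^n\widehat\psi=0$, which contradicts Lemma~\ref{lem:degree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Condition \eqref{eq:critical} says that $\delta=\mu=0$. In that case $\mathcal N(Y,0)=0$, so $\psi=0$ satisfies (H1) and (H2).

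Otherwise, let $\psi$ be a $\widehat{\mathcal P}_K$-valued solution on $[t_0,T]$, where we may take $K\ge M$. Suppose that no pair $(t,\theta)$ as in the statement exists. By Lemma~\ref{lem:transfer}, each $\psi_t$ with $t\in(t_0,T)$ is holomorphic on $\{|u_0|<c_Kt_0\}$. By \eqref{eq:straight}, this set contains $\CC\times B$, where $B$ is the polydisc of radius $c_Kt_0$. This contradicts Proposition~\ref{prop:core}. In particular, \eqref{eq:weak} fails for some $\theta\in\A$, and so does (H2).
\end{proof}

\subsection{The critical case: an explicit example}

At the critical point, the whole verification theorem does apply to payoffs of arbitrarily high degree.

\begin{prop}
Assume \eqref{eq:critical}, and let the payoff be a convex polynomial of $P^\theta_T$. Then $\psi=0$ satisfies (H1)--(H4). The indifference price equals the Bachelier price, and an optimal speed is given by $\theta^*_t=\frac\nu{2\eta}\big(X^{\theta^*}_t-\Delta(t,P^{\theta^*}_t)\big)$.
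\end{prop}

\begin{proof}
Only (H3) needs an argument. The feedback equation is a pathwise ordinary differential equation for $X$ with a locally Lipschitz right-hand side. Since the polynomial $\Delta(t,\cdot)$ is nondecreasing,
\[
\frac d{dt}|X_t-X_0|\le\frac\nu{2\eta}\big(|X_t-X_0|+|X_0-\Delta(t,S_t)|\big)\quad\text{a.e.}
\]
By Gronwall's lemma the solution is global, and $\sup_t|\theta^*_t|$ is bounded by a polynomial in $\sup_t|S_t|$. Hence $\theta^*\in\A$.
\end{proof}

\begin{rem}[Scope]
Neither $\nu>0$ nor the degree restriction can be removed from Theorem~\ref{thm:rigidity}. For $\mu=0$, \citet{AHM} give solutions with finitely many words when $\nu=0$, and also for European quadratic payoffs with small $\nu$.

We do not classify the payoffs outside (P1) and (P2), and we do not study local convergence. We also do not exclude that some solution which is not finitely generated satisfies all of (H1)--(H4). Such a solution could not be a limit of the truncated scheme. The next section gives an obstruction that involves no choice of solution.
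\end{rem}

\section{A lower bound for signature approximations}\label{sec:lower}

Let $f$ be a polynomial of degree $d+1\ge3$. We treat the European payoff $\xi=f(\word2)$ and the Asian payoff $\xi=f(\word{21})$ together, by setting respectively
\begin{equation}\label{eq:a}
(a,k)=(\word2,\,1)\qquad\text{and}\qquad(a,k)=(\word{21}+\tau\word2,\,\tau).
\end{equation}
In both cases $(\partial_\tau-D_1)a=0$, $D_2a=k$ and $D_3a=0$. It follows that
\[
Y=z+X_0-kf_\tau'(a),\qquad f_\tau:=\exp\Big(\tfrac{\sigma^2}2\Big(\int_0^\tau k^2\Big)\partial_a^2\Big)f .
\]
It also follows that substituting the tensors $a$ and $z=\word3$ into a power series solution of
\begin{equation}\label{eq:reduced}
\partial_\tau V=\mathcal H[V]:=\mu k\,\partial_aV+\tfrac{\sigma^2k^2}2\partial_a^2V+\mathcal N(Y,\nu k\,\partial_aV+\partial_zV),\qquad V|_{\tau=0}=0,
\end{equation}
produces a solution of \eqref{eq:riccati}.

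The processes $a_t=\langle a,\Z^\theta_t\rangle$ and $z_t=X^\theta_t-X_0$ satisfy $da_t=k\,(dS_t+\nu\theta_tdt)$ and $dz_t=\theta_tdt$. Let $V^*(t,a,z)$ be the value function, that is, the infimum of the cost \eqref{eq:cost} over $[t,T]$ when the state at time $t$ is $(a,z)$. As usual, it can be computed over bounded controls adapted to the increments of $W$ after $t$.

\begin{lem}\label{lem:HJB}
Assume $\delta>0$. Then $V^*(t,\cdot)$ is continuous, and $-C\le V^*\le C(1+|a|+|z|)^{2d}$. Suppose moreover that the functions $V^*(t,\cdot)$, $t\in[t_0,T]$, extend to entire functions on $\CC^2$ that are bounded on compact sets, uniformly in $t$. Then their Taylor coefficients are $C^1$ in $t$ and solve \eqref{eq:reduced} on $[t_0,T]$.
\end{lem}

\begin{proof}
See Section~\ref{pf:HJB}.
\end{proof}

To test an approximation at all prices and inventories, we let the trader use a constant speed $\zeta$, where $\zeta$ is a standard Gaussian variable independent of $W$. For $0<t_0<T$, define
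\[
\varepsilon_N:=\sup_{t_0\le t\le T}\ \inf_{\ell\in T^N(\R^3)}\Big(\E\big|V^*(t,a_t,z_t)-\langle\ell,\Z^\zeta_t\rangle\big|^2\Big)^{1/2}.
\]
The tensor $\ell$ is chosen separately for each $t$, and it may use all words of length at most $N$.

\begin{thm}\label{thm:lower}
Assume $0<\nu^2<2\eta\lambda\sigma^2$, and let the payoff be a European or Asian polynomial of degree at least three. For every $t_0\in(0,T)$ there is $C<\infty$ such that
\[
\varepsilon_N\ge e^{-C\sqrt N}\qquad\text{for infinitely many }N.
\]
In particular, $\varepsilon_N$ does not decay geometrically.
\end{thm}

\begin{proof}
Suppose not. Then $e^{C\sqrt N}\varepsilon_N$ is bounded for every $C$.

For $t\ge t_0$, the vector $(a_t,z_t)$ is a nondegenerate Gaussian vector. Write it as $m_t+\Sigma_tG_t$, where $G_t$ is a standard Gaussian vector in the first chaos of $(W,\zeta)$, and $m_t$, $\Sigma_t$, $\Sigma_t^{-1}$ are bounded on $[t_0,T]$. Expand in the orthonormal Hermite polynomials:
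\begin{equation}\label{eq:hermite}
V^*(t,m_t+\Sigma_tx)=\sum_{i,j\ge0}c_{ij}(t)\,h_i(x_1)h_j(x_2).
\end{equation}
If $\ell\in T^N(\R^3)$, then $\langle\ell,\Z^\zeta_t\rangle$ lies in the sum of the chaoses of $(W,\zeta)$ of order at most $N$. It is thus orthogonal to $h_i(G^1_t)h_j(G^2_t)$ when $i+j>N$. Hence $|c_{ij}(t)|\le\varepsilon_{i+j-1}$ for $i+j\ge1$. The coefficient $c_{00}$ is bounded by Lemma~\ref{lem:HJB}.

From $h_n'=\sqrt n\,h_{n-1}$ and $|h_n(0)|\le1$, Taylor's formula gives $|h_n(x)|\le e^{\sqrt n|x|}$ on $\CC$. So \eqref{eq:hermite} converges locally uniformly on $\CC^2$, uniformly in $t$. By continuity, its sum agrees with the left-hand side everywhere on $\R^2$.

By Lemma~\ref{lem:HJB}, the Taylor series of $V^*$ solves \eqref{eq:reduced}. After substitution we obtain a finitely generated solution of \eqref{eq:riccati} on $[t_0,T]$ that is entire in the signature coordinates. This contradicts Proposition~\ref{prop:core}.
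\end{proof}

\begin{rem}
The bound is an effect of permanent impact. For $\nu=\mu=0$, the explicit solution of \citet{AHM} has finitely many words, so $\varepsilon_N=0$ for large $N$. Their baseline numerical parameters give $\nu^2=10^{-6}$ and $2\eta\lambda\sigma^2=8\cdot10^{-5}$, which lie in the range of Theorems~\ref{thm:rigidity} and~\ref{thm:lower}. Our results concern the limit of high truncation levels and are compatible with the good accuracy they observe at low levels.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{pf:transfer}

Let $H_k$ be the finite-dimensional space of continuous paths $h:[0,1]\to\R^2$ that start at $0$ and are affine between dyadic points of order $k$. Let $\Phi(h)\in\R^q$ collect the coordinates $u_1,\dots,u_q$ of the signature of $(v,h_v)_{v\le1}$. On $H_k$, the component $\Phi_i$ is a homogeneous polynomial. Its degree $p_i\ge1$ is the number of letters $\word2,\word3$ in $u_i$.

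\medskip\noindent\emph{Step 1: $\Phi$ is a submersion at some point of some $H_k$.} Suppose that a polynomial $Q(u_1,\dots,u_q)$ vanishes on every $\Phi(H_k)$. Multiply its monomials by powers of $u_0$ to get a homogeneous $\tilde Q\in\mathcal P_K$, say of level $n$. By density and dilation, $\tilde Q$ annihilates the signature of every piecewise linear path with strictly increasing first coordinate. So the polynomial
\[
(v_1,\dots,v_n)\mapsto\langle\tilde Q,\exp_\otimes(v_1)\otimes\dots\otimes\exp_\otimes(v_n)\rangle
\]
vanishes on an open subset of $(\R^3)^n$, hence everywhere. Its multilinear part is $\langle\tilde Q,v_1\otimes\dots\otimes v_n\rangle$. Therefore $\tilde Q=0$ and $Q=0$.

The ideals of polynomials vanishing on $\Phi(H_k)$ are prime and decrease with $k$. Since $\R[u_1,\dots,u_q]$ has finite Krull dimension, they are eventually constant, and hence eventually zero. For such a $k$ the $\Phi_i$ are algebraically independent on $H_k$, so their Jacobian has rank $q$ somewhere. Fix this $k$.

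\medskip\noindent\emph{Step 2: the set of boundedness is large.} Let
\[
Q_n(x):=t^n\ell^{(n)}(1,x),\qquad\mathcal E:=\{x\in\R^q:\sup_n|Q_n(x)|<\infty\}.
\]
Each $Q_n$ has degree at most $n$. Let $\Phi^\omega(h)$ collect the coordinates $u_1,\dots,u_q$ of the signature of $(v,\,t^{-1}S_{tv}+h^1_v,\,h^2_v)_{v\le1}$. By multilinearity of iterated integrals, $\Phi_i^\omega$ is a random polynomial on $H_k$, equal to $\Phi_i$ plus terms of lower degree.

Take $\theta_r=\dot h^2_{r/t}$ on $[0,t]$. If $h^1=\nu h^2$, then $\langle\ell^{(n)},\Z^\theta_t\rangle=Q_n(\Phi^\omega(h))$ by dilation, so $\Phi^\omega(h)\in\mathcal E$ a.s. Since $\sigma>0$, the Cameron--Martin theorem extends this to every $h\in H_k$. By Fubini's theorem, we can fix $\omega$ such that $\Phi^\omega(h)\in\mathcal E$ for Lebesgue-almost every $h$.

Let $\Lambda_R:=\operatorname{diag}(R^{p_i})$. As $R\to\infty$, the maps $h\mapsto\Lambda_R^{-1}\Phi^\omega(Rh)$ converge to $\Phi$ in $C^1_{\rm loc}$. By Step 1 and the inverse function theorem, there are an open set $O\subset H_k$ and a ball $B_0\subset\R^q$, depending only on $K$, with the following property. For all large $R$, these maps are submersions on $O$ and the images of $O$ contain $B_0$. Under such a map, a subset of $B_0$ of positive measure has a preimage of positive measure. Hence $\Lambda_Rx\in\mathcal E$ for almost every $x\in B_0$.

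\medskip\noindent\emph{Step 3: complex extension.} For each large $R$ there is thus $A_R<\infty$ such that $\sup_n|Q_n(\Lambda_Rx)|\le A_R$ on a subset of $B_0$ of at least half its measure. The Remez inequality of \citet{brudnyi1973} states that
\[
\sup_{B_0}|Q|\le\big(4q\,|B_0|/|B'|\big)^n\sup_{B'}|Q|
\]
for polynomials $Q$ of degree at most $n$ and measurable $B'\subset B_0$ of positive measure. We combine it with Bernstein's bound on the growth of a polynomial off an interval, applied in each variable on a cube inside $B_0$. This gives $C_0$, depending only on $K$, such that $|Q_n(\Lambda_Rx)|\le A_RC_0^n$ on the complex unit polydisc.

The images of this polydisc under $\Lambda_R$ exhaust $\CC^q$. So $C_0^{-n}Q_n$ is bounded on each compact set, uniformly in $n$. By homogeneity,
\[
\ell^{(n)}(u)=(u_0/t)^n\,Q_n\big((u_0^{-|u_i|}u_i)_{1\le i\le q}\big).
\]
For $|u_0|=t/(2C_0)$ this is $O(2^{-n})$, locally uniformly in $(u_1,\dots,u_q)$. The maximum principle in $u_0$ gives the lemma with $c_K=1/(2C_0)$. \qed

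\subsection{Proof of Theorem~\ref{thm:liouville}}\label{pf:liouville}

The idea is that a large value of $\partial_zV$ travels along a characteristic so fast that the linear terms have no time to change it. In the complex plane, one such characteristic is aimed at $z=0$, where $\partial_zV$ is known to be bounded.

We write $|y|$ for the maximum norm. After a dilation in $y$, we may assume that $B$ contains $\{|y|\le2\}$.

Let $\Omega\subset\CC\times B$ be a closed polydisc centered at $0$, and $\|\cdot\|_\Omega$ the supremum norm on it. For uniformly bounded holomorphic functions, convergence of the Taylor coefficients implies locally uniform convergence in the interior of $\Omega$. This has two consequences. First, $t\mapsto\|V(t)\|_\Omega$ is lower semicontinuous. Second, on a time interval where this norm is bounded, $V$ and its space derivatives are jointly continuous in the interior of $\Omega$. Integrating the equations for the coefficients in time then shows that \eqref{eq:HJ} and its space derivatives hold there classically.

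\medskip\noindent\emph{Step 1: a bound near $z=0$.} By Baire's theorem, every subinterval of $I$ contains a nondegenerate compact interval $I_0$ on which $|V|\le A$ for $|z|,|y|\le2$, with some $A\ge1$. Fix such an $I_0$, and put
\[
v:=\partial_zV,\qquad g(t,z,y):=\frac{v(t,z,y)-v(t,0,y)}z .
\]
Cauchy's estimate and the maximum principle give
\begin{equation}\label{eq:core}
|v|\le A,\qquad|g|\le2A\qquad\text{for }t\in I_0,\ |z|\le1,\ |y|\le2 .
\end{equation}
Below, constants depend only on $A$, $I_0$, $J$, $\mathcal L$ and $F$.

\medskip\noindent\emph{Step 2: an a priori estimate.} Fix $R\ge1$, and let
\[
\Omega_\rho:=\{|z|\le\rho R,\ |y|\le\rho\},\qquad1\le\rho\le2 .
\]
Let $[t_1,t_2]\subset I_0$, with $t_1<t_2$, be such that $m(\rho):=\sup_{t_1\le t\le t_2}\|V(t)\|_{\Omega_\rho}$ is finite for every $\rho<2$. Set
\[
\Lambda:=1+\min\Big\{\frac1{t_2-t_1},\ \|V(t_1)\|_{\Omega_2}+\|V(t_2)\|_{\Omega_2}\Big\},\qquad N:=J+8 .
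\]
We claim that
\begin{equation}\label{eq:apriori}
m(\rho)\le C\Big(\frac{R\Lambda}{2-\rho}\Big)^N,\qquad1\le\rho<2 .
\end{equation}
It suffices to find $C_1$ such that, whenever $\epsilon>0$ and $\rho+3\epsilon<2$,
\begin{equation}\label{eq:doubling}
m(\rho)\ge C_1(R\Lambda/\epsilon)^N\quad\Longrightarrow\quad m(\rho+3\epsilon)>2m(\rho).
\end{equation}
Indeed, let $\epsilon_0=(1-2^{-1/N})(2-\rho)/6$ and $\epsilon_k=2^{-k/N}\epsilon_0$, so that $3\sum_k\epsilon_k=(2-\rho)/2$. If $m(\rho)\ge C_1(R\Lambda/\epsilon_0)^N$, we can apply \eqref{eq:doubling} successively with $\epsilon_0,\epsilon_1,\dots$. This gives $m(1+\rho/2)=\infty$, which is excluded.

To prove \eqref{eq:doubling}, write $m=m(\rho)$. Suppose that $m\ge C_1(R\Lambda/\epsilon)^N$, with $C_1$ large, and that $m(\rho+3\epsilon)\le2m$. Fix $t_*$ and $y$ at which the supremum $m$ is attained, and omit $y$ from the notation. Since $|V(t_*,0)|\le A\le m/2$, there is $z_1$ with $|z_1|\le\rho R$ and $|v(t_*,z_1)|\ge m/(4R)$. As $m\ge8AR$, it follows that
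\begin{equation}\label{eq:glarge}
|g(t_*,z_1)|\ge\frac m{16R^2}.
\end{equation}
Let $\iota\in\{-1,1\}$ be the direction from $t_*$ to a farthest endpoint of $[t_1,t_2]$. Let
\[
\kappa_0:=\frac{m\epsilon^2}{1000R^2},
\]
which exceeds $2A$ if $C_1$ is large.

We show that $-\iota g(t_*,\cdot)$ takes a real value $\kappa\ge\kappa_0$ in the disc $|z|<(\rho+\epsilon)R$. If it does not, the principal square root $h=(\kappa_0+\iota g(t_*,\cdot))^{1/2}$ is holomorphic in that disc and has positive real part. The Herglotz representation then gives
\[
|h(z_1)|\le\frac{2\rho+\epsilon}\epsilon\,|h(0)|\le\frac4\epsilon\,|h(0)| .
\]
Since $|h(0)|^2\le2\kappa_0$, we get $|g(t_*,z_1)|\le33\kappa_0/\epsilon^2$, which contradicts \eqref{eq:glarge}. So there is $z_0$ with $-\iota g(t_*,z_0)=\kappa\ge\kappa_0$. By \eqref{eq:core}, $1<|z_0|<(\rho+\epsilon)R$.

Now follow the characteristic
\[
z'(s)=\iota\,v(t_*+\iota s,z(s)),\qquad z(0)=z_0 .
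\]
Its initial velocity is $-\kappa z_0+\iota v(t_*,0)$. Differentiating \eqref{eq:HJ} in $z$ gives
\[
z''=\partial_tv+v\,\partial_zv=\partial_z(\mathcal LV+F).
\]
On $\Omega_{\rho+2\epsilon}$, Cauchy's estimates bound the right-hand side by $G:=CR^Jm\epsilon^{-3}$. Moreover,
\[
\frac A{\epsilon\kappa}+\frac G{\epsilon\kappa^2}\le\frac{CR^{J+4}}{m\epsilon^8}\le\frac12
\]
if $C_1$ is large. Therefore, as long as $s\le1/\kappa$, $t_*+\iota s\in[t_1,t_2]$ and the curve stays in $\Omega_{\rho+2\epsilon}$,
\[
|z'(s)+\kappa z_0|\le A+\frac G\kappa\le\frac{\epsilon\kappa}2,\qquad|z(s)-(1-\kappa s)z_0|\le\frac\epsilon2 .
\]
The second inequality shows that the curve does not reach the circle $|z|=(\rho+2\epsilon)R$. The first shows that $|v|=|z'|\ge\kappa/2$ along the curve. There are two cases.
\begin{itemize}
\item The curve is defined up to $s=1/\kappa$. Then $|z(1/\kappa)|\le1$ and $|v|\ge\kappa/2>A$ there. This contradicts \eqref{eq:core}.
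\item The time $t_*+\iota s$ reaches an endpoint $t_i$ first. Then $(t_2-t_1)/2\le1/\kappa$, and Cauchy's estimate at time $t_i$ gives $\kappa/2\le\|V(t_i)\|_{\Omega_2}/\epsilon$. So $\Lambda\ge\epsilon\kappa/2\ge m\epsilon^3/(2000R^2)$. This contradicts the lower bound on $m$.
\end{itemize}
This proves \eqref{eq:doubling}, and hence \eqref{eq:apriori}.

\medskip\noindent\emph{Step 3: removing the finiteness assumption.} Keep $R$ fixed. Call $t\in I_0$ regular if it has a neighborhood $I'$ in $I_0$ such that $V$ is bounded on $I'\times\Omega_\rho$ for each $\rho<2$. The other times form a closed set $\Sigma$.

Suppose that $\Sigma$ is not empty. Baire's theorem, applied in $\Sigma$, gives $\bar t\in\Sigma$, a compact interval $I_1$ that is a neighborhood of $\bar t$ in $I_0$, and $A'<\infty$ such that $\|V(t)\|_{\Omega_2}\le A'$ on $\Sigma\cap I_1$. Enlarge $A'$ so that this bound also holds at the endpoints of $I_1$.

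Let $(t_1,t_2)$ be a component of $\operatorname{int}I_1\setminus\Sigma$. Step 2 applies to each of its compact subintervals. On those of length at least $(t_2-t_1)/2$, we have $\Lambda\le1+2/(t_2-t_1)$. So $V$ is bounded on $[t_1,t_2]\times\Omega_\rho$ for each $\rho<2$. We may now apply Step 2 to $[t_1,t_2]$ itself, with $\Lambda\le1+2A'$. The resulting bound does not depend on the component. Hence $V$ is bounded on $I_1\times\Omega_\rho$ for each $\rho<2$, and $\bar t$ is regular. This contradiction shows that $\Sigma$ is empty.

\medskip\noindent\emph{Step 4: conclusion.} By Step 3 and compactness, \eqref{eq:apriori} holds on $I_0$ for every $R$, with $\Lambda\le1+1/|I_0|$. Taking $\rho=1$ gives $|V|\le C(1+|z|)^N$ for $t\in I_0$ and $|y|\le1$. So $V$ is a polynomial in $z$ of degree at most $N$ on $I_0$.

Write $V=\sum_{j\le n}V_j(t,y)z^j$ on $I_0$. If $n>J+2$, then $2n-2>n+J$, and the coefficient of $z^{2n-2}$ in \eqref{eq:HJ} gives $n^2V_n^2=0$. So the degree is at most $J+2$ on $I_0$. Such intervals $I_0$ have a dense union in $I$, and the Taylor coefficients of $V$ are continuous in $t$. The bound on the degree therefore holds on all of $I$. \qed

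\subsection{Proof of Lemma~\ref{lem:degree}}\label{pf:degree}

We introduce a weight for which $D$ is homogeneous, and extract the part $\bar\psi$ of highest weight of $\widehat\psi$. It is then enough to show that no power of $D$ annihilates $\bar\psi$.

\medskip\noindent\emph{Weights under (P1).} Let $\#\word w$ be the number of letters $\word2,\word3$ in a word $\word w$. Let $d+1\ge3$ be its maximum over the words of $\xi$, and $\bar\xi$ the corresponding part of $\xi$. Put $E:=D_2\bar\xi$. By (P1), $D^2E=\nu^2D_2^3\bar\xi\ne0$.

Give $\tau^j\word w$ the weight $\#\word w-(d-1)j$. Weights add under products. The operator $D_1$ preserves them, $D_2$ and $D$ lower them by $1$, and integration in $\tau$ lowers them by $d-1$. The tensor $Y$ is equal to $-E$, of weight $d$, plus terms of lower weight. By induction in \eqref{eq:formal}, all terms of $\widehat\psi$ have weight at most $d+1$ if $\delta\ne0$, and at most $1$ if $\delta=0$. The part $\bar\psi$ of exactly this weight vanishes at $\tau=0$ and solves
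\begin{align}
\partial_\tau\bar\psi&=\delta E^2-\frac\nu{2\eta}E\,D\bar\psi-\frac1{4\eta}(D\bar\psi)^2&&\text{if }\delta\ne0,\label{eq:top1}\\
\partial_\tau\bar\psi&=\mu E-\frac\nu{2\eta}E\,D\bar\psi&&\text{if }\delta=0.\label{eq:top2}
\end{align}
In this case, let $\deg$ denote the degree in $z$ in the coordinates \eqref{eq:straight}.

\medskip\noindent\emph{Weights under (P2).} Let $f$ have degree $d+1$ and leading coefficient $c$. By uniqueness, $\widehat\psi$ is obtained by substituting $a=\word{21}+\tau\word2$ and $z=\word3$ into the formal solution of \eqref{eq:reduced} in $\R[a,z][[\tau]]$. This substitution is injective, because $\word{21}$ and $\word3$ are algebraically independent. So we may work in $\R[a,z][[\tau]]$, where $D=\nu\tau\partial_a+\partial_z$.

Give $a$, $z$ and $\tau$ the weights $3$, $d+2$ and $-(d-1)$. Then $D$ and $\tau\partial_a$ lower weights by $d+2$. Put $E:=(d+1)c\,\tau a^d$. The series $Y$ is equal to $-E$, of weight $2d+1$, plus terms of lower weight. By induction, all terms of the formal solution have weight at most $3d+3$ if $\delta\ne0$, and at most $d+2$ if $\delta=0$. The part $\bar\psi$ of exactly this weight again solves \eqref{eq:top1} or \eqref{eq:top2}.

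Solving these equations order by order in $\tau$ shows that $\bar\psi$ does not depend on $z$. So $D^n\bar\psi=(\nu\tau)^n\partial_a^n\bar\psi$. In this case, let $\deg$ denote the degree in $a$.

\medskip\noindent\emph{Comparison of degrees.} In both cases $e:=\deg E\ge2$. Suppose that a power of $D$ annihilates $\bar\psi$. Then $n:=\deg\bar\psi$ is finite. The coefficient rings are integral domains, so degrees add under products. Also $\deg\partial_\tau\bar\psi\le n$.

If $\delta\ne0$, the term of $\bar\psi$ of lowest order in $\tau$ is $\delta\int_0^\tau E^2$, so $n\ge2e$. The last term of \eqref{eq:top1} then has degree $2n-2$. This exceeds $n$, $2e$ and $e+n-1$, which bound the degrees of the other terms. This is impossible.

If $\delta=0$, then $\mu\ne0$ and the term of lowest order is $\mu\int_0^\tau E$, so $n\ge e$. The last term of \eqref{eq:top2} has degree $e+n-1$, which exceeds both $n$ and $e$. This is impossible as well. \qed

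\subsection{Proof of Lemma~\ref{lem:HJB}}\label{pf:HJB}

Write $x=(a,z)$. Since $\delta>0$, there is $c>0$ with
\begin{equation}\label{eq:coercive}
L(\theta,Y)\ge c(\theta^2+Y^2)-C .
\end{equation}
This gives the lower bound on $V^*$, and the control $\theta=0$ gives the upper bound.

For $x$ in a bounded set, \eqref{eq:coercive} shows that every $1$-optimal control satisfies $\E\int_t^T(\theta_r^2+Y_r^2+z_r^2)\,dr\le C$. Moving the initial state by $\epsilon\le1$, with the same control, changes $Y_r$ by at most $C\epsilon(1+k|a_r|^d)$. The leading coefficient of $f'_\tau$ does not depend on $\tau$, so $k|a_r|^d\le C(1+|Y_r|+|z_r|)$. The cost therefore changes by $O(\epsilon)$, and $V^*(t,\cdot)$ is locally Lipschitz.

We now assume that the entire extensions exist. We use the dynamic programming principle \citep[Chapter 3]{krylov1980}:
\[
V^*(t,x)=\inf_\theta\E\Big[\int_t^{t+h}L(\theta_r,Y_r)\,dr+V^*(t+h,x_{t+h})\Big].
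\]
Fix $x\in\R^2$ and a smooth compactly supported function $0\le\chi\le1$ equal to $1$ near $x$. Put
\[
\varphi:=\chi\,V^*(t+h,\cdot)+(1-\chi)\inf V^* .
\]
Then $\varphi\le V^*(t+h,\cdot)$, with equality near $x$. By Cauchy's estimates, the derivatives of $\varphi$ up to order three are bounded, uniformly in $t_0\le t<t+h\le T$. We claim that, with the same uniformity,
\begin{equation}\label{eq:increment}
V^*(t,x)-V^*(t+h,x)=h\,\mathcal H[\varphi](t,x)+O(h^{3/2}).
\end{equation}

For the upper bound, use the constant speed that attains the minimum in $\mathcal H[\varphi](t,x)$. It is uniformly bounded. By the polynomial growth of $V^*$ and Gaussian tail bounds, replacing $V^*(t+h,\cdot)$ by $\varphi$ changes the expectation by $O(h^2)$. It\^o's formula for $\varphi$ then gives the inequality $\le$ in \eqref{eq:increment}.

For the lower bound, take an $h^2$-optimal control, and let $\mathcal G^\theta$ be the generator of the controlled state. It\^o's formula gives
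\[
V^*(t,x)-V^*(t+h,x)+h^2\ge\E\int_t^{t+h}\big(L(\theta_r,Y_r)+\mathcal G^{\theta_r}\varphi(x_r)\big)\,dr .
\]
By \eqref{eq:coercive}, the integrand is at least $\frac c2\theta_r^2-C$. Together with the upper bound, this gives $\E\int_t^{t+h}\theta_r^2\,dr\le Ch$, and hence $\E|x_r-x|\le C\sqrt h$. The integrand is also at least $\mathcal H[\varphi](r,x_r)$. This function is bounded below, and it is Lipschitz near $(t,x)$. So it is at least $\mathcal H[\varphi](t,x)-C(h+|x_r-x|)$. This proves \eqref{eq:increment}.

By \eqref{eq:increment}, $V^*(\cdot,x)$ is continuous for each real $x$. By Vitali's theorem, $t\mapsto V^*(t,\cdot)$ is then continuous for locally uniform convergence on $\CC^2$. Summing \eqref{eq:increment} over partitions of $[t,T]$ gives
\[
V^*(t,x)=\int_t^T\mathcal H[V^*(r,\cdot)](r,x)\,dr
\]
for real $x$. Both sides are entire in $x$, so the identity holds on $\CC^2$. Taking Taylor coefficients completes the proof. \qed

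\end{document}
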